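# Logarithmic or Almost Linear: Regret of the Policy Gradient for Finite-Horizon Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which finite-horizon Markov decision processes the softmax policy gradient (REINFORCE) learns with logarithmic expected regret under a constant learning rate. Call a suboptimal deterministic policy a *trap* if no change of action at a single state improves it. For problems without ties we prove a dichotomy. If there is no trap, the regret over $N$ episodes is $\Theta(\log N)$ for every small learning rate. If there is a trap, it is at least $N/(\log N)^C$ for every learning rate. On trees with a trap, we show that the regret under small learning rates is $N/(\log^{(\kappa)}N)^{\Theta(1)}$, where the number $\kappa$ of iterated logarithms is an explicit invariant of the instance. The proofs rest on new Lyapunov functions and use neither exploring starts nor regularization.

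## 1. Introduction

In a multi-armed bandit, the softmax policy gradient explores enough by itself. Jia and Ouyang (2026) prove that it has logarithmic expected regret under a small constant learning rate, both in a diffusion environment and in discrete time. They ask how it performs in general stochastic control problems. In this paper, we characterize the finite-horizon Markov decision processes (MDPs) for which their conclusion holds.

The finite state space $\mathcal S$ is divided into $H$ stages, and each state has $d\ge2$ actions. An episode starts from a state drawn from $\nu$. Action $a$ in state $s$ yields a reward in $[0,1]$ with mean $\mu(s,a)$. The episode then moves to a state $s'$ of a later stage with probability $P(s'|s,a)$, or ends with the remaining probability. Every state is reachable under some policy.

The policy in episode $n$ is $\pi_n(a|s)\propto e^{\phi_n(s,a)}$, with $\phi_0=0$. If this episode visits $s$, plays $a_n(s)$ there, and collects total reward $R_n(s)$ from $s$ onward, then the update of Williams (1992) is
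$$
\phi_{n+1}(s,\cdot)=\phi_n(s,\cdot)+\ell\,R_n(s)\bigl(e_{a_n(s)}-\pi_n(\cdot|s)\bigr). \tag{1}
$$
Here $\ell>0$ is the learning rate and $e_a$ is a unit vector. Unvisited states are not updated. Write $V^\pi,Q^\pi$ for the value functions, $A^\pi=Q^\pi-V^\pi$, and $J^\pi=\sum_s\nu(s)V^\pi(s)$. A star denotes optimal quantities. The regret is
$$
\mathcal R_N=\mathbb E\sum_{n<N}r_n,\qquad r_n=J^*-J^{\pi_n}.
$$

We write $\beta$ for a deterministic policy. Its *path* is the set of states that it visits with positive probability. The following assumption is in force throughout. It excludes only finitely many hyperplanes of mean rewards.

**Assumption 1 (no ties).** All values $V^\beta(s)$ are positive. Moreover, $V^\beta(s)=V^{\beta'}(s)$ only if $\beta$ and $\beta'$ agree at $s$ and at every state that $\beta$ can reach from $s$.

The *distance* of $s$ from $\beta$ is the least number of deviations from $\beta$ with which an episode can reach $s$. We say that $\beta$ is *greedy* at $s$ if $\beta(s)$ maximizes $Q^\beta(s,\cdot)$.

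**Definition 1.** A *trap of order* $k\ge1$ is a policy $\beta$ with $J^\beta<J^*$ that is greedy at every state of distance less than $k$. Let $\kappa$ be the largest order of a trap, with $\kappa=0$ if there is none.

A policy that is greedy everywhere is optimal, so $\kappa\le H-1$. Let $\log^{(k)}$ denote the $k$-fold iterated logarithm. We prove the following.

1. If $\kappa=0$, then $\mathcal R_N=\Theta(\log N)$ for every small $\ell$.
2. If $\kappa\ge1$, then $\mathcal R_N\ge N/(\log^{(\kappa)}N)^C$ for every $\ell$ and all large $N$.
3. If $\kappa\ge1$ and the MDP is a tree, then also $\mathcal R_N\le N/(\log^{(\kappa)}N)^c$ for every small $\ell$ and all large $N$.

Thus the best constant learning rate gives either logarithmic or almost linear regret, with nothing in between.

The bandit case has been studied by Mei et al. (2023, 2024), Baudry et al. (2025), Lattimore (2026a,b), and Jia and Ouyang (2026). For MDPs, the closest work is Robertson et al. (2025), who prove almost sure convergence under any constant learning rate. That conclusion does not control the expected regret, which we show can be dominated by rare paths.

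Finite-time guarantees typically use exact gradients (Mei et al. 2020, Agarwal et al. 2021), regularization (Zhang et al. 2021), or large batches (Klein et al. 2024), together with an initial distribution that covers the state space. Such coverage rules out suboptimal stationary points (Bhandari and Russo 2024), which can otherwise exist (Mei et al. 2020, Proposition 3). Li et al. (2023) show that exact gradient ascent can be exponentially slow in the size of the problem. Here the problem is fixed and $N$ grows. Grading an equilibrium by the number of deviations it withstands is an idea of Kalai and Neme (1992) for repeated games. Table 1 compares the results for the unregularized sampled algorithm.

**Table 1. Softmax policy gradient with a constant learning rate.**

| Literature | Problem | Learning rate | Conclusion |
|---|---|---|---|
| Mei et al. (2024) | Bandit | Any | a.s. convergence |
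| Lattimore (2026b) | Bandit | $O(1/\log N)$ | Regret $O(\ell^{-1}\log N)$ |
| Jia and Ouyang (2026) | Bandit | Small | Regret $O(\log N)$ |
| Robertson et al. (2025) | MDP | Any | a.s. convergence |
| **Theorem 1** | MDP, $\kappa=0$ | Small | Regret $O(\log N)$ |
| **Theorem 2** | MDP, $\kappa\ge1$ | Any | Regret $\ge N/(\log^{(\kappa)}N)^C$ |
| **Theorem 3** | Tree, $\kappa\ge1$ | Small | Regret $\le N/(\log^{(\kappa)}N)^c$ |

Section 2 proves the three theorems, and Section 3 concludes.

## 2. Main Results

Let $\mathcal F_n$ be the history before episode $n$ and $\mathbb E_n=\mathbb E[\cdot|\mathcal F_n]$. The positive constants $c,C$ depend on the MDP and may change from line to line. In Section 2.1 they do not depend on $\ell\le1$. Afterwards they may depend on $\ell$.

Let $\rho^\pi(s)$ be the probability of visiting $s$. Let $\rho^\pi(s'|s)$ and $\rho^\pi(s'|s,a)$ be the probabilities of visiting $s'$ when starting from $s$ and after playing $a$ at $s$. We drop $\pi$ and $n$ when they refer to the current policy. When $s$ is fixed, we write $\pi_a,A_a$, and so on.

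Let $2\rho_0$ be the least positive value of any $\rho^\beta(s)$ or $\rho^\beta(s'|s)$. Let $\Delta$ be the least nonzero value of $|V^\beta(s)-V^{\beta'}(s)|$. By Assumption 1, $|A^\beta(s,a)|\ge\Delta$ for $a\ne\beta(s)$. We use the performance difference identity (Kakade and Langford 2002):
$$
V^\pi(s)-V^{\pi'}(s)=\sum_{s'}\rho^\pi(s'|s)\sum_a\pi(a|s')A^{\pi'}(s',a). \tag{2}
$$

Write (1) as $\phi_{n+1}=\phi_n+\ell\xi_n$, and put $\chi(s,a)=\rho(s)\pi_a(1-\pi_a)$. The vector $\xi_n$ is bounded, and
$$
\sum_a\phi_n(s,a)=0,\qquad \mathbb E_n\xi_n(s,a)=\partial_{s,a}J=\rho(s)\pi_aA_a,\qquad \mathbb E_n|\xi_n(s,a)|\le2H\chi(s,a). \tag{3}
$$
Put $\dot f=\langle\nabla f,\nabla J\rangle$. If $|\nabla\partial_{s,a}f|\le h_{s,a}$ between $\phi_n$ and every possible $\phi_{n+1}$, then Taylor's formula gives
$$
\bigl|\mathbb E_nf(\phi_{n+1})-f(\phi_n)-\ell\dot f(\phi_n)\bigr|\le C\ell^2\sum_{s,a}h_{s,a}\chi(s,a). \tag{4}
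$$

### 2.1. Logarithmic regret without traps

The *modal policy* $\bar\pi$ plays the most likely action at each state, with ties broken in a fixed order. Its value functions are $\bar V,\bar Q,\bar A$. Define
$$
m_s=1-\max_a\pi(a|s),\qquad p=\sum_s\rho(s)m_s,\qquad D=\sum_s\rho(s)m_s^2,\qquad U=\sum_sV(s).
$$
Then $\chi(s,a)\le\rho(s)m_s$ and $p^2\le HD$. One update changes each action probability by a bounded factor. The same is therefore true of $\rho$, $m_s$, $p$ and, by (2), $r$.

**Lemma 1.** *The following hold at every $\phi$.*

*(a) $|J-J^{\bar\pi}|\le Hp$ and $r\ge\Delta p$. If $p\le\rho_0$, then each $s$ on the path of $\bar\pi$ has $\rho(s)\ge\rho_0$ and $m_s+|V(s)-\bar V(s)|\le Cp$.*

*(b) $\rho(s)\pi_a(A_a-\bar A_a)^2\le CD$ for all $s,a$.*

*(c) $|\nabla J|\ge cp$ and $\dot U\ge cD$.*

*(d) $|\partial_{s,a}V(s_0)|+|\nabla\partial_{s,a}V(s_0)|\le C\rho(s|s_0)m_s$.*

*Proof.* An episode deviates from $\bar\pi$ with probability at most $p$, so $|\rho(s)-\rho^{\bar\pi}(s)|\le p$. The rest of (a) follows from (2) and $\rho(s)\rho(s'|s)\le\rho(s')$.

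Fix $s$ and put $\bar a=\bar\pi(s)$. By (2), $|Q_b-\bar Q_b|\le H\sum_{s'}\rho(s'|s,b)m_{s'}$. Also $\rho(s)\pi_b\rho(s'|s,b)\le\rho(s')$. Apply Cauchy–Schwarz with $b=a$ and $b=\bar a$, and use $\pi_a\le\pi_{\bar a}$. This gives
$$
\rho(s)\pi_a\,(Q_a-Q_{\bar a}-\bar A_a)^2\le C\sum_{s'>s}\rho(s')m_{s'}^2, \tag{5}
$$
where $s'>s$ means a later stage. Since $|Q_{\bar a}-V(s)|\le Hm_s$, this proves (b).

For (c), put $g_s^2=\sum_b\pi_b^2A_b^2$. Let $a$ be the second most likely action, so that $\pi_a\ge m_s/d$. If $|Q_a-Q_{\bar a}|\ge\Delta/2$, then $g_s\ge cm_s$. Otherwise the left side of (5) is at least $c\rho(s)m_s$. In both cases,
$$
\rho(s)m_s^i\le C\rho(s)g_s^i+C\sum_{s'>s}\rho(s')m_{s'}^i,\qquad i=1,2.
$$
Backward induction over the stages yields $p\le C\sum_s\rho(s)g_s\le C|\nabla J|$ and $D\le C\sum_s\rho(s)g_s^2$. Finally,
$$
\partial_{s,a}V(s_0)=\rho(s|s_0)\pi_aA_a=\rho(s|s_0)\sum_{b\ne a}\pi_a\pi_b(Q_a-Q_b).
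$$
The first form gives $\dot U\ge\sum_s\rho(s)g_s^2$. The second gives (d), because $\pi_a\pi_b\le m_s$, $|\nabla Q|\le C$, and each probability has gradient at most $C$ times itself. $\square$

The next lemma adapts an argument used for bandits by Baudry et al. (2025), Lattimore (2026a), and Jia and Ouyang (2026). Let $\mathcal S^*$ be the path of the optimal policy.

**Lemma 2.** *There is $\delta_0>0$ such that*
$$
\mathcal R_N\le\frac{2(d-1)|\mathcal S^*|}{\ell}\log(1+C\ell N)+C\,\mathbb E\,\#\{n<N:r_n>\delta_0\}.
$$

*Proof.* Let $a^*=a^*(s)$ be the optimal action. By (2), $\sum_s\rho(s)(1-\pi(a^*|s))\le r/\Delta$. Hence, for $s\in\mathcal S^*$, both $\rho(s)$ and $\rho(s)\pi(a^*|s)$ are within $r/\Delta$ of $\rho^*(s)$. Consequently $|A(s,a^*)|\le H(1-\pi(a^*|s))\le Cr$.

Identity (2) also gives $r=\sum_s\rho^*(s)A(s,a^*)$. So $\sum_{s\in\mathcal S^*}\partial_{s,a^*}J\ge r-Cr^2\ge r/2-C\mathbf 1\{r>\delta_0\}$ for a suitable $\delta_0$.

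By (3), $Z:=\sum_be^{\phi(s,b)}\ge d$, and the expected increment of $e^{-\phi(s,b)}$ is at most $C\ell e^{-\phi(s,b)}\pi_b=C\ell/Z$. Jensen's inequality now gives
$$
\mathbb E\phi_N(s,a^*)=-\sum_{b\ne a^*}\mathbb E\phi_N(s,b)\le(d-1)\log(1+C\ell N).
$$
Summing the drifts of these logits completes the proof. $\square$

**Theorem 1.** *Suppose that there is no trap. Then there is $\ell_0>0$ such that, for all $\ell\le\ell_0$ and all $N$,*
$$
\mathcal R_N\le\frac{2(d-1)|\mathcal S^*|}{\ell}\log(1+C\ell N)+\frac C\ell .
$$

*Proof.* We build a function $Y$ that measures the time needed to revive the least likely action, and then correct it into a global Lyapunov function.

*Step 1: Construction.* At state $s$, put
$$
x_a=e^{-\phi(s,a)},\qquad X=\sum_ax_a,\qquad Z=\sum_a1/x_a,\qquad b_s=X^{d-1}/Z.
$$
Since $\prod_ax_a=1$,
$$
\dot x_a=-\rho(s)A_a/Z,\qquad 1/d\le b_s\le X^d\min_a\pi_a. \tag{6}
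$$
Let $\omega$ equal $0$ on $(-\infty,\Delta/4]$, equal $1$ on $[\Delta/2,\infty)$, and be linear in between. Put $K_0=d(d+1)H$ and $K=16K_0/\Delta$. For $K'\ge K$ to be chosen, define
$$
M_s=X+\sum_a\omega(-A_a)\frac{X^2}{X+Kx_a}+K'\sum_a\omega(A_a)x_a,\qquad Y=\sum_sM_s^d.
$$
Note that $X\le M_s\le(1+d+K')X$. When differentiating, we freeze the weights $\omega(\pm A_a)$. Step 4 accounts for their change.

*Step 2: Drift at one state.* The function $X^2/(X+Kx)$ has $X$-derivative in $[0,1]$. Its $x$-derivative is negative, and is at most $-K/4$ when $Kx\le X$. By (6), the terms of $\dot M_s$ that contain $\dot X$ total at most $K_0\rho(s)/Z$, and all other terms are nonpositive. There are four cases.

(i) Some $A_a\ge\Delta/2$. Then $\dot M_s\le(K_0-K'\Delta/2)\rho(s)/Z$. Hence $dM_s^{d-1}\dot M_s\le-\rho(s)b_s-K'\Delta\rho(s)/4$.

(ii) Some $a$ has $A_a\le-\Delta/2$ and $Kx_a\le X$. Then $\dot M_s\le-K_0\rho(s)/Z$. Hence $dM_s^{d-1}\dot M_s\le-\rho(s)b_s$.

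(iii) Some $a$ has $|A_a-\bar A_a|>\Delta/4$. Lemma 1(b) and (6) give $\rho(s)b_s\le CYD$. Hence $dM_s^{d-1}\dot M_s\le-\rho(s)b_s+CYD$.

(iv) None of these holds. Then every non-modal action has $A_a\le-\Delta/2$ and $x_a>X/K$, and all $\omega(A_a)$ vanish. Thus $M_s\le(d+1)X$ and $b_s\le X^{d-1}x_{\bar\pi(s)}\le K^{d-1}$. Hence $dM_s^{d-1}\dot M_s\le-\rho(s)b_s+C_1\rho(s)$, where $C_1$ does not depend on $K'$.

Put $B=\sum_s\rho(s)b_s\ge1/d$, and let $I$ be the set of states in case (i). Summing over states,
$$
\dot Y\le-B+C_1H-\frac{K'\Delta}4\sum_{s\in I}\rho(s)+CYD. \tag{7}
$$

*Step 3: Using the absence of traps.* Suppose first that $J^{\bar\pi}<J^*$ and $p\le\eta$, where $\eta\le\rho_0$ is a small constant. Let $O$ be the path of $\bar\pi$. Let $\beta$ agree with $\bar\pi$ on $O$, and choose it outside $O$ by backward induction so as to minimize the value. Since $\beta$ is not a trap, $A^\beta(s,a)\ge\Delta$ for some $s\in O$ and some $a$.

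Let $\pi'$ equal $\bar\pi$ on $O$ and $\pi$ elsewhere. Then $Q^{\pi'}\ge Q^\beta$ everywhere and $V^{\pi'}=V^\beta$ on $O$. Lemma 1(a) and (2) give $|A^\pi-A^{\pi'}|\le Cp$. So for small $\eta$ we have $s\in I$ and $\rho(s)\ge\rho_0$. We fix $K'\ge4C_1H/(\Delta\rho_0)$, which cancels the term $C_1H$ in (7).

In all other cases, Lemma 1(a) gives $r\le Cp$. By (6), $m_s\ge1/(dY)$ for every $s$, so $Yp^2/r\ge c$. Therefore we always have
$$
\dot Y\le-B+CY(D+p^2/r). \tag{8}
$$

*Step 4: The Lyapunov inequality.* For constants $q,\lambda$, define
$$
\mathcal V=r^q\,e^{-\lambda U}\,Y,\qquad \Theta=p^2/r+D+B/Y.
$$
By Lemma 1(d) and (3), the expected absolute change of each advantage in one episode is at most $C\ell D$. So, for small $\ell$, updating the frozen weights adds at most $C_2\ell D\,\mathcal V_n$ to $\mathbb E_n\mathcal V_{n+1}$, where $C_2$ does not depend on $q,\lambda$. Since $\dot r=-|\nabla J|^2$, Lemma 1(c) and (8) let us fix $q,\lambda$ so that
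$$
\dot{\mathcal V}+C_2D\,\mathcal V\le-\Theta\,\mathcal V .
$$

By Lemma 1(d) and the homogeneity of $M_s$ in $x$, both $\partial_{s,a}\log\mathcal V$ and its gradient are bounded by $C(p/r+m_s+X^{d-1}x_a/Y)$. This quantity is itself bounded. Moreover, $\chi(s,a)\le\rho(s)m_s$ and $x_a\chi(s,a)\le\rho(s)/Z$. Thus the remainder in (4) is at most $C\ell^2\Theta\mathcal V$. For small $\ell$,
$$
\mathbb E_n\mathcal V_{n+1}\le\mathcal V_n-\tfrac12\ell\,\Theta\,\mathcal V_n\le\mathcal V_n-c\,\ell\,r_n^q .
$$
Hence $\mathbb E\sum_nr_n^q\le C/\ell$, and Lemma 2 finishes the proof. $\square$

### 2.2. Almost linear regret under an arbitrary constant learning rate

Fix any $\ell>0$. Put
$$
v_{\min}=\min_{\beta,s}V^\beta(s),\qquad \Gamma=2H/v_{\min},\qquad \delta_1=\min(\Delta,v_{\min})/2.
$$
To prepare a change of measure, we allow actions to be drawn from any $\mathcal F_n$-measurable policy $\tilde\pi\le\Gamma\pi$, while keeping the update (1). In that case $\rho$ refers to $\tilde\pi$, and at state $s$ we put
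$$
q_b=(\tilde\pi_b/\pi_b)\,Q^{\tilde\pi}(s,b),\qquad A_b=q_b-\sum_a\pi_aq_a.
$$
The drift of $\phi(s,b)$ is still $\ell\rho(s)\pi_bA_b$. Call $a$ *favored* if $A_a\ge\delta_1$, or if $q_a\ge q_b+\delta_1$ for all $b\ne a$.

Let $g(y)=e^y$ for $y\le0$ and $g(y)=1+y$ for $y\ge0$. Put $\theta=\log(d\Gamma H/\delta_1)$ and $z_b=\phi(s,b)-\phi(s,a)$. For $0<\gamma\le1/d$, define
$$
\Psi=\sum_{b\ne a}g\bigl(\gamma(z_b+\theta)\bigr),\qquad F=F_{s,a}=e^\Psi-1.
$$
This combines the product Lyapunov function of Jia and Ouyang (2026, Theorem 1) with the fractional powers in their Theorem 2. It works for every $\ell$, and $a$ need not be the best action.

**Lemma 3.** *For $\gamma$ small enough, the following hold, with $\chi=\chi(s,a)$.*

*(a) $1-\pi_a\le F\le C(1-\pi_a)^\gamma/\pi_a$ and $\pi_a\ge c(1+F)^{-1/\gamma}$.*

*(b) $\mathbb E_n|\Psi_{n+1}-\Psi_n|\le C\chi$ and $\mathbb E_n|F_{n+1}-F_n|\le C\chi F_n\le C$.*

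*(c) If $a$ is favored, then $\mathbb E_nF_{n+1}\le(1-c\chi)F_n$.*

*Proof.* If $F\le1$, then every argument of $g$ is negative, so $1-\pi_a\le\sum_{b\ne a}e^{z_b}\le\Psi\le F$. The other bounds in (a) follow from $y\le g(y)\le\min(e^y,1+y^+)$ and $\gamma\le1/d$.

Put $\alpha_b=g'(\gamma(z_b+\theta))\in(0,1]$ and $W=\sum_{b\ne a}\alpha_b$. Since $\min(\Psi,1)\le W\le\min(\Psi,d)$, we have $F\le We^\Psi\le2dF$.

Suppose that $s$ is visited, and let $y=e_{a_n(s)}-\pi(\cdot|s)$. Each $z_b$ moves by $\ell R_n(s)(y_b-y_a)$, which is at most $2\ell H$ in size. Let
$$
\mathcal B=\{b\ne a:z_b\le2\ell H\},\qquad \bar y=|y_a|+\sum_{b\in\mathcal B}|y_b|.
$$
For $b\in\mathcal B$ we have $\pi_b\le\min(C\pi_a,1-\pi_a)$. So $\bar y$ has conditional mean at most $C\pi_a(1-\pi_a)$.

For the remaining $b\ne a$, the function $g$ is linear along the whole step, and such $b$ exist only if $W\ge1$. Their differences $y_b-y_a$ sum to $O(\bar y)$, because $\sum_by_b=0$. Hence, along the step, the first two derivatives of $\Psi$ are bounded by $C\gamma W\bar y$ and $C\gamma^2W\bar y$, with $C$ independent of $\gamma$. This proves (b), and also
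$$
\mathbb E_nF_{n+1}-F_n\le e^\Psi\Bigl[\gamma\ell\rho(s)\Bigl(\sum_{b\ne a}\alpha_b\pi_bA_b-W\pi_aA_a\Bigr)+C\gamma^2W\chi\Bigr].
$$

Let $a$ be favored, so that $A_a\ge\delta_1(1-\pi_a)$. To get (c) for small $\gamma$, it suffices to show that the sum over $b$ is nonpositive. This is clear if every $A_b\le0$ for $b\ne a$. Otherwise $A_a\ge\delta_1$. Since $\alpha_b<1$ implies $\pi_b\le e^{-\theta}\pi_a$,
$$
\sum_{b\ne a}\alpha_b\pi_bA_b=-\pi_aA_a-\sum_{b\ne a}(1-\alpha_b)\pi_bA_b\le\pi_a(-\delta_1+de^{-\theta}\Gamma H)=0.\qquad\square
$$

**Remark 1.** The order $\log N$ in Theorem 1 is exact. Take a start state $s$ and a suboptimal action $a$. Lemma 3(b) gives $\mathbb E\Psi_n\le C+C\mathcal R_n$. Also $r_n\ge c\pi_a\ge ce^{-\Psi_n/\gamma}$. By Jensen's inequality, $\mathcal R_{n+1}-\mathcal R_n\ge ce^{-C\mathcal R_n}$, so $\mathcal R_N\ge c\log N$.

The next lemma shows that sampling noise commits the algorithm to any prescribed policy with at least polynomial probability.

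**Lemma 4.** *For every $\beta$ and every large $u$, there is a deterministic time $t\le u^C$ such that*
$$
\mathbb P\bigl(F_{s,\beta(s)}(\phi_t)\le1/u\text{ for all }s\bigr)\ge u^{-C}.
$$

*Proof.* List the states as $s_1,\dots,s_m$, from the last stage to the first. For each $i$, choose a route of positive probability from a start state to $s_i$. Let $\beta_i$ follow this route before $s_i$ and agree with $\beta$ elsewhere. Then $\beta_j(s_i)=\beta(s_i)$ for all $j\ge i$.

Put $t_0=\lceil u\rceil$ and $t_i=t_{i-1}^K$, for a large integer $K$. Define $\tilde{\mathbb P}$ by drawing actions, during phase $[t_{i-1},t_i)$, from
$$
\tilde\pi(b|s)\propto\pi(b|s)\,\Gamma^{\mathbf 1\{b=\beta_i(s)\}}.
$$
For $a=\beta_i(s)$ and $b\ne a$, we have $q_a-q_b\ge(\Gamma v_{\min}-H)/\Gamma\ge\delta_1$. So $a$ is favored throughout the phase.

Put $w=t_{i-1}$ and $F=F_{s,a}$. By Lemma 3, $F+c\sum\chi F$ is a nonnegative supermartingale during the phase, with initial mean at most $Cw$. With $\tilde{\mathbb P}$-probability at least $1-C/w$, it stays below $w^2$ for every $s$. Lemma 3(a) then gives
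$$
\sum\rho(s)\mathbf 1\{F\ge w^{-2}\}\le w^C,
$$
where the sum is over the phase and $C$ does not depend on $K$.

When $F<w^{-2}$, we have $\tilde\pi_a\ge1/2$. So consecutive states $s,s'$ of the route satisfy $\sum\rho(s')\ge c(\sum\rho(s)-w^C)$, and its first state has $\sum\rho\ge c(w^K-w)$. For large $K$ it follows that $F_{s_i,\beta(s_i)}<w^{-2}$ at some time in the phase. This function remains a supermartingale until $t=t_m$, so it stays below $1/w$ except with probability $1/w$. The event $E$ in the statement therefore has $\tilde{\mathbb P}(E)\ge1/2$.

The relative entropy of $\tilde\pi(\cdot|s)$ with respect to $\pi(\cdot|s)$ is at most their chi-square divergence, which is at most $\Gamma^2\pi_a(1-\pi_a)$. The drift of $\phi(s,a)$ is at least $\ell\delta_1\chi(s,a)$. Moreover, Lemma 3 and Jensen's inequality give
$$
\tilde{\mathbb E}|\phi_n(s,a)|\le\sum_b\tilde{\mathbb E}\log(1/\pi_b)\le C\log(2+n).
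$$
Thus $\tilde{\mathbb E}\sum\chi(s,a)\le C\log u$ in each phase. By the chain rule, $\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)\le C\log u$ on $\mathcal F_t$. The data-processing bound $\tilde{\mathbb P}(E)\log(1/\mathbb P(E))\le\mathrm{KL}+\log2$ completes the proof. $\square$

**Theorem 2.** *Suppose that there is a trap of order $k$. Then for every $\ell>0$ there is $C$ such that, for all large $N$,*
$$
\mathbb Er_N\ge(\log^{(k)}N)^{-C},\qquad \mathcal R_N\ge N(\log^{(k)}N)^{-C}.
$$

*Proof.* Let $\beta$ be the trap and write $F_s=F_{s,\beta(s)}$. Call a state *near* if its distance from $\beta$ is less than $k$, and *far* otherwise. By Lemma 3(a) and (2), there is $\varepsilon\in(0,1/2)$ with the following property. If $\max_sF_s\le\varepsilon$, then $r\ge c$, and $\beta(s)$ is favored at every near state.

Take $u=K\log^{(k)}N$ for a large constant $K$, and condition on $\mathcal F_t$ within the event of Lemma 4. For large $N$ we have $t\le N$. Let $\zeta$ be the first time after $t$ at which some $F_s$ exceeds $\varepsilon$, and put $\tau_{s,n}=\sum_{t\le i<n}\chi_i(s,\beta(s))$.

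By Lemma 3, the processes $F_se^{c\tau_s}$ for near $s$, and $F_se^{-C\tau_s}$ for far $s$, are supermartingales until $\zeta$. So with conditional probability at least $1/2$, for all $t\le n\le\zeta$,
$$
F_{s,n}\le\frac{2|\mathcal S|}u e^{-c\tau_{s,n}}\quad(s\text{ near}),\qquad F_{s,n}\le\frac{2|\mathcal S|}ue^{C\tau_{s,n}}\quad(s\text{ far}). \tag{9}
$$
We show that (9) forces $\zeta>N$. All sums below run over $[t,\zeta\wedge N)$.

We have $\chi(s,\beta(s))\le\rho(s)F_s$. For near $s$, (9) shows that each increment of $e^{c\tau_s}$ is at most $C\rho(s)$. Hence $\tau_s\le C\log(2+\sum\rho(s))$.

Let $B_j$ be the sum of the conditional probabilities of visiting a state of distance at least $j$. An episode that reaches distance $j+1$ must deviate from $\beta$ at a state of distance $j$. The probability of deviating at $s$ is at most $2\chi(s,\beta(s))$. Therefore
$$
B_0\le N,\qquad B_{j+1}\le C\log(2+B_j)\quad(j<k).
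$$
So every far state has $\sum\rho(s)\le B_k\le C\log^{(k)}N$.

For far $s$, the increments of $\tau_s$ are at most $C\rho(s)/u$ as long as $\tau_s\le1$. For large $K$, it follows that $\tau_s$ never exceeds $1$. By (9), every $F_s$ is at most $C/u\le\varepsilon$ at time $\zeta\wedge N$. Thus $\zeta>N$, and $\mathbb Er_N\ge cu^{-C}$. Summing over episodes gives the regret bound. $\square$

### 2.3. The exact number of logarithms on trees

The MDP is a *tree* if start states have no predecessor and every other state has exactly one predecessor pair $(s,a)$. This is the case when the state records the history, as in autoregressive sequence generation.

Observed at the visits to $s$, the subtree of $s$ follows (1) for the problem started at $s$. In particular, we can generate in advance the whole sequence of outcomes that follow successive plays of $(s,a)$. This sequence is independent of the randomization used to draw actions at $s$.

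The matching upper bound needs three lemmas. The first two hold in every MDP.

**Lemma 5.** *For all small $\ell$, every stopping time $\sigma$, every state $s$, and every $x\in(0,1]$,*
$$
\mathbb E\Bigl[\sum_{n\ge\sigma}D_n\Bigm|\mathcal F_\sigma\Bigr]\le C,\qquad \mathbb E\Bigl[\sum_{n\ge\sigma}\rho_n(s)\mathbf 1\{m_{s,n}\ge x\}\Bigm|\mathcal F_\sigma\Bigr]\le\frac Cx.
$$
*The expected number of changes of the modal policy is finite.*

*Proof.* Within this proof, constants do not depend on $\ell$. By (4) and Lemma 1, $\mathbb E_nU_{n+1}-U_n\ge(c\ell-C\ell^2)D$. Since $U$ is bounded, the first bound follows. The modal policy changes only on a visit to a state with $m_s\ge c$, which has probability at most $CD$. This proves the last claim.

For the second bound, freeze $\bar\pi$ and put $\bar a=\bar\pi(s)$. Define
$$
y_\pm=\sum_a\frac{\pi_a}{\pi_{\bar a}}\bar A_a^\pm,\qquad \Lambda=\frac{x+y_+}{2x+y_++y_-},\qquad \Xi=\frac{(x+y_-)y_++(x+y_+)y_-}{(2x+y_++y_-)^2},
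$$
where $\bar A^\pm$ are the positive and negative parts. Then $cm_s\le y_++y_-\le Cm_s$. Since $\Lambda$ is the logistic function of $\log(x+y_+)-\log(x+y_-)$, its first two derivatives in $\phi$ are at most $C\Xi\le C$.

By Lemma 1(b), $\sum_{a\ne\bar a}\rho(s)\pi_a|A_a-\bar A_a|\le\ell\rho(s)m_s+CD/\ell$. Replace $A_a$ by $\bar A_a$ in the drifts of the non-modal logits, keeping the sum of all drifts zero. This changes $\ell\dot\Lambda$ by at most $C\ell^2\rho(s)m_s\Xi+CD$. After the replacement,
$$
\dot y_\pm=\rho(s)\pi_{\bar a}\Bigl[\pm\sum_a\Bigl(\frac{\pi_a}{\pi_{\bar a}}\bar A_a^\pm\Bigr)^2+(y_+-y_-)y_\pm\Bigr].
$$
The second term contributes a nonnegative multiple of $x(y_+-y_-)^2$ to $\dot\Lambda$. Therefore
$$
\dot\Lambda\ge c\rho(s)\frac{(x+y_-)y_+^2+(x+y_+)y_-^2}{(2x+y_++y_-)^2}\ge c\rho(s)m_s\Xi .
$$
The last step uses that $(x+y_-)y_+\ge(x+y_+)y_-$ exactly when $y_+\ge y_-$.

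Now apply (4), and allow for a change of $\bar\pi$, which costs at most $CD$. For small $\ell$,
$$
\mathbb E_n\Lambda_{n+1}-\Lambda_n\ge c\ell\rho(s)m_s\Xi-CD.
$$
Finally, $0\le\Lambda\le1$, and $m_s\Xi\ge cx$ whenever $m_s\ge x$. Summing proves the second bound. $\square$

**Lemma 6.** *There are $\varepsilon_0\in(0,1/2)$ and $K_*$ with the following property. Fix $(s,a)$, $w\ge2$, and stopping times $\sigma\le\zeta$ with $\pi_\sigma(a|s)\ge1/d$ when $\sigma<\infty$. Give each episode $n\in[\sigma,\zeta)$ one of four $\mathcal F_n$-measurable labels:*

- *idle, allowed only if $\pi_a\ge1/2$;*
- *active, allowed only if $\pi_a\le\varepsilon_0$ and $A_a\ge\Delta/2$;*
- *charged, subject to $\sum_{\rm charged}\rho(s)\pi_a\le\log w$;*
- *free, used at most $w$ times.*

*Then, with probability at least $1-C/w$, we have $\pi_a\ge w^{-K_*}$ on $[\sigma,\zeta)$, and the sum of $\rho(s)$ over active and charged episodes is at most $w^{K_*}$.*

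*Proof.* Let $G=\max(F_{s,a},G_0)$. By Lemma 3(a), we can choose the constant $G_0\ge1$ so that $G$ does not move in idle episodes. We then choose $\varepsilon_0$ so that $G=F$ before and after each active episode. By Lemma 3, the drift of $G$ is always at most $C_3\rho(s)\pi_aG\le C$. In active episodes it is at most $-c\rho(s)\pi_aG$.

Put $G'=G\exp\bigl(-(C_3+1)\sum_{\rm charged}\rho(s)\pi_a\bigr)$, with sums over past episodes. Then
$$
G'+C\,(w-\#\text{free})+c\sum_{\rm active,\ charged}\rho(s)\pi_aG'
$$
is a nonnegative supermartingale that starts below $Cw$. With probability at least $1-C/w$ it stays below $w^2$. On that event $G\le w^C$ and $G'\ge w^{-C}$. Both claims follow from Lemma 3(a). $\square$

From now on the MDP is a tree, and $\ell$ is small enough that Lemma 5 holds in every subtree. For a large integer $u$, call an event *likely* if it has probability at least $1-C/u$. We use the following consequence of optional stopping:
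$$
\text{the conditional probabilities of adapted events, summed up to the $T$-th occurrence, have mean at most }T. \tag{10}
$$

Fix $\delta=\min(\delta_0,\Delta/4)$. By Lemma 1(a), choose $\varepsilon$ so that $p\le\varepsilon$ implies, on the path of $\bar\pi$,
$$
\rho(s)\ge\rho_0,\qquad m_s\le\min(\varepsilon_0,\delta/H),\qquad |V(s)-\bar V(s)|\le\delta. \tag{11}
$$
By Lemma 5, it is likely that
$$
\text{$\bar\pi$ changes at most $u$ times, and at most $u$ episodes have $p>\varepsilon$.} \tag{12}
$$

Say that $\beta$ is *$w$-established* from the first time $\sigma_\beta$ at which it has been the modal policy in $w$ consecutive episodes. The next lemma shows that an established value is never lost for long. The danger is that a state abandons a good action just when the subtree below it is temporarily poor, after which that subtree is rarely visited. Step 2 shows that this coincidence is improbable.

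**Lemma 7.** *Consider a tree with a single start state $s$. There are integers $K,K'$ such that the following is likely. For every $\beta$, once $\beta$ is $u^K$-established, at most $u^{K'}$ further episodes have $V(s)<V^\beta(s)-\delta$.*

*Proof.* We use induction on the height. Put $w=u^K$, with $K$ to be chosen. Fix $\beta$, and let $a=\beta(s)$ and $v=V^\beta(s)$. Let $\sigma^+$ be the first time at which a policy of value greater than $v$ is $w$-established. There are finitely many policies, so it suffices to count the episodes in $[\sigma_\beta,\sigma^+)$ with $V(s)<v-\delta$.

*Step 1: The subtrees below $(s,a)$.* Call an integer $j$ *low* if two conditions hold after $j$ plays of $a$. First, $Q(s,a)<v-\delta$. Second, $\beta$ is already established, in the sense of the induction hypothesis, in the subtree of every child of $(s,a)$. The low integers are determined by the sequence of outcomes of $(s,a)$. If there are no children, there are no low integers, which covers the base case.

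At a low $j$, some child $s'$ has $V(s')<V^\beta(s')-\delta$, and the next play visits it with probability at least $c$. By the induction hypothesis and (10), it is likely that there are at most $u^{K_1}$ low integers, where $K_1$ does not depend on $K$.

While $\bar\pi=\beta$, each episode plays $a$, and visits any given child, with probability at least $c$. Apply (10) to each run of episodes with $\bar\pi=\beta$. The expected number of runs is bounded. So, for large $K$, it is likely that the run ending at $\sigma_\beta$, if there is one, contains at least $2\sqrt w$ plays of $a$ before $\sigma_\beta$ and establishes $\beta$ at every child.

*Step 2: The action is not abandoned at a low integer.* Put $\eta=w^{-2K_*}$. Let $\mathcal L$ be the set of integers $l$ with $w^{1/4}\le2^l\le w^{1/2}$, and let $L=|\mathcal L|\ge c\log w$. For $j\ge2\sqrt w$ and $l\in\mathcal L$, *block $l$ of $j$* consists of the plays of $a$ numbered $j-2^{l+1}+1,\dots,j-2^l$. For a large constant $M$, call this block *crowded* if all its plays occur, and occur with $\eta\le\pi_a\le1-M2^{-l}$.

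We have $m_s\ge\min(\pi_a,1-\pi_a)$. Apply Lemma 5 on $[1/2,1-x]$ and on the dyadic subintervals of $[\eta,1/2]$. After any stopping time, the expected number of plays with $\eta\le\pi_a\le1-x$ is then at most $C/x+C\log w$. So a block is crowded with conditional probability at most $C/M$, given the history before it.

Fix $\lceil L/2\rceil$ block numbers. If these blocks of $j$ are all crowded, the last play of the earliest one has $\eta\le\pi_a\le1-1/w$. The expected number of such plays, over all $j$, is at most $Cw$. Hence
$$
\mathbb P(\text{some $j$ has at least $L/2$ crowded blocks})\le Cw\,2^L(C/M)^{L/2-1}\le C/w \tag{13}
$$
for a large $M$ that does not depend on $K$.

Fix $j$. An *opening* is a play in block $l$ of $j$ made with $1-\pi_a<M2^{-l}$. Let $E_j$ be the event that at least $L/2$ blocks contain an opening and the $j$-th play of $a$ is followed by a different action. Condition on the entire sequence of outcomes of $(s,a)$. Actions at $s$ are still drawn from $\pi_n$.

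Start an *attempt* at the first opening. It *fails* if another action is drawn before play $j+1$ of $a$. In that case, start a new attempt at the next opening. Rewards are nonnegative, so $\pi_a$ cannot decrease while only $a$ is played. Consequently, an attempt started in block $l$ satisfies two bounds:

- It fails with probability at most $1-(1-M2^{-l})^{2^{l+1}}\le1-e^{-4M}$.
- It fails after meeting more than $i$ blocks with probability at most $2^{l-i+1}M2^{-l}=2M2^{-i}$.

Let $b$ be the number of blocks that the attempt meets. These bounds give a constant $c_M>0$ such that $e^{c_Mb}\mathbf 1\{\text{failure}\}$ has conditional mean at most $1$. The product of these variables over successive attempts is a supermartingale. On $E_j$, all attempts fail and together they meet at least $L/2$ blocks. Thus $E_j$ has conditional probability at most $e^{-c_ML/2}\le w^{-c}$.

The low integers are fixed by the conditioning. Choose $K$ so that $u^{K_1}w^{-c}\le1/u$. It is then likely that $E_j$ occurs for no low $j$.

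*Step 3: Counting episodes.* Label an episode after $\sigma_\beta$ free if $p>\varepsilon$, or $\bar V(s)>v$, or $Q(s,a)<v-\delta$. Each remaining episode is of one of two kinds.

- If $a$ is modal, label it idle. By (11), $\bar V(s)\ge v-3\delta$. So $\bar V(s)=v$ and $V(s)\ge v-\delta$.
- If $a$ is not modal, label it active. This is allowed: Assumption 1 gives $\bar V(s)\le v-\Delta$, so (11) gives $\pi_a\le\varepsilon_0$ and $A_a\ge\Delta/2$.

Let $\zeta$ be the earlier of $\sigma^+$ and the time at which $w^2$ free episodes have elapsed. By Lemma 6, it is likely that $\pi_a\ge\eta$ on $[\sigma_\beta,\zeta)$ and that at most $w^{2K_*}$ of these episodes are active.

Work on the intersection of the likely events above. An episode in $[\sigma_\beta,\zeta)$ with $Q(s,a)<v-\delta$ occurs at a low $j$. By Step 1, all plays in the blocks of $j$ were made with $\pi_a\ge\eta$. By (13), at least $L/2$ of these blocks contain an opening. Since $E_j$ does not occur, the episode plays $a$. There are therefore at most $u^{K_1}$ such episodes.

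By (12), the total number of free episodes is at most $u+(u+1)w+u^{K_1}<w^2$. Thus $\zeta=\sigma^+$, and at most $w^2+w^{2K_*}$ episodes in $[\sigma_\beta,\sigma^+)$ have $V(s)<v-\delta$. $\square$

**Theorem 3.** *Let the MDP be a tree with $\kappa\ge1$. For every small $\ell$ there are $c,C>0$ such that, for all large $N$,*
$$
\frac N{(\log^{(\kappa)}N)^C}\le\mathcal R_N\le\frac N{(\log^{(\kappa)}N)^c}.
$$

*Proof.* Theorem 2 gives the lower bound. In the problem started at $s$, let $v_k(s)$ be the least value of a deterministic policy that is greedy at all states of distance less than $k$. Then $v_0(s)$ is the worst possible value, and $v_{\kappa+1}(s)=V^*(s)$ at every start state.

We claim that, for each $k$ and $s$, it is likely that
$$
\sum_n\rho_n(s)\mathbf 1\{V_n(s)<v_k(s)-\delta\}\le T_k,\qquad\text{where } T_0=0,\quad T_{k+1}=(u\,e^{T_k})^C. \tag{14}
$$
The case $k=0$ is trivial. Assume (14) for $k$, in every subtree. By (10), at the cost of a factor $u$, it suffices to prove the next case in the problem started at $s$.

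Fix $\beta$ with $V^\beta(s)<v_{k+1}(s)$. In each subtree entered by one deviation from its path, replace $\beta$ by a policy attaining $v_k$. These subtrees are disjoint from each other and from the path. The new policy has the same value and is greedy at distances $1,\dots,k$. So it is not greedy somewhere on its path. That is, some $s'$ on the path and some $a\ne\beta(s')$ satisfy
$$
\underline q:=\mu(s',a)+\sum_{s''}P(s''|s',a)\,v_k(s'')\ge V^\beta(s')+\Delta .
$$

We apply Lemma 6 to $(s',a)$ with $\sigma=0$. Label an episode free unless $p\le\varepsilon$ and $\bar V(s)=V^\beta(s)$. In the other episodes, $\bar\pi=\beta$ on the path, by Assumption 1. Label them active if $Q(s',a)\ge\underline q-\delta$, which (11) allows, and charged otherwise. By (14) for the children of $(s',a)$, it is likely that $\sum_{\rm charged}\rho(s')\pi(a|s')\le CT_k$.

Fix $w\ge ue^{CT_k}$, and stop before either constraint of Lemma 6 is violated. It is then likely that
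$$
\text{at most $w^{K_*}/\rho_0$ non-free episodes precede the $w$-th free episode.} \tag{15}
$$

Take $K,K'$ from Lemma 7. Call the largest value of a $u^K$-established policy the *record*. Put
$$
w_0=\lceil u^{K+K'+2}e^{CT_k}\rceil,\qquad w_{i+1}=\lceil w_i^{K_*+2}\rceil.
$$
It is likely that (12) and the conclusion of Lemma 7 hold, and that (15) holds for every $\beta$ as above and every $w=2w_i$ with $i\le d^{|\mathcal S|}$. By (12), a record exists by time $w_0$.

Suppose that the record equals the same value $V^\beta(s)<v_{k+1}(s)$ at times $w_i$ and $w_{i+1}$. A free episode between these times has $p>\varepsilon$, or $\bar V(s)>V^\beta(s)$, or $V(s)<V^\beta(s)-\delta$. There are at most $u+(u+1)u^K+u^{K'}<w_i$ of them. So fewer than $2w_i$ free episodes precede $w_{i+1}$, which contradicts (15).

The record therefore increases in each such interval until it reaches $v_{k+1}(s)$. This happens by time $w_0^C$. By Lemma 7, at most $u^{K'}$ later episodes have $V(s)<v_{k+1}(s)-\delta$. This proves (14).

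If $r_n>\delta_0$, then $V_n(s)<V^*(s)-\delta$ at some start state. Lemma 2 and (14) give
$$
\mathcal R_N\le C\log N+CT_{\kappa+1}+CN/u .
$$
Since $\log^{(\kappa)}T_{\kappa+1}\le u^C$, we can take $u=\lfloor(\log^{(\kappa)}\sqrt N)^{1/C}\rfloor$. Then $T_{\kappa+1}\le\sqrt N$, and the upper bound follows. $\square$

**Remark 2.** On a tree, $\kappa=0$ exactly when, at every $s\in\mathcal S^*$, the worst continuation after the optimal action beats the best continuation after any other action. If this holds, a suboptimal policy is not greedy where it first leaves the optimal policy. If it fails, take an earliest state where it fails. Play the second-best action there, play the worst policy below the optimal action, and play optimally elsewhere. The result is a trap.

**Remark 3.** All the rates occur in optimal stopping. Suppose that stopping at stage $h\le H$ pays $y_h$, and never stopping pays $y_{H+1}$. Let these payoffs be distinct numbers in $(0,1]$, with $y_{H+1}$ the largest and
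$$
y_1>\dots>y_{k+1}<y_{k+2}<\dots<y_{H+1}.
$$
A trap of order $j$ requires a decreasing subsequence of $j+1$ payoffs. For $k\ge1$, always stopping is a trap of order $k$. So $\kappa=k$, even though the rewards are deterministic.

## 3. Concluding Remarks

The logarithmic regret of the policy gradient in bandits extends precisely to those MDPs without ties that have no trap. In all the others, no constant learning rate achieves regret $O(N^{1-c})$ for any $c>0$. The reason is that an action that looks inferior is tried only logarithmically often. That is enough to evaluate an arm, but it can be too little to correct a policy that lies behind the action.

Several questions remain. The threshold $\ell_0$ is not explicit, and the two exponents in Theorem 3 are not identified. On general transition graphs with a trap, we prove only the lower bound. Routes that merge may allow the delays of successive traps to compound, so the exact number of logarithms could exceed $\kappa$. Ties, learned baselines, and controlled diffusions with a continuous state are also not covered.
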